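# Privacy-Preserving Dynamic Pricing with Limited Inventory: Anticipating Privacy Is Not Joint Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $B$ units of a product posts personalized prices to $T$ customers. Two definitions of privacy have been used interchangeably in such sequential problems. *Anticipating* differential privacy hides a customer's record from the prices posted after her visit. *Joint* differential privacy hides it from the prices posted to all other customers. We show that the two lead to different optimal revenues, and we characterize both for general demand curves. Under anticipating privacy, each unit can be offered to about $\min\{T/B,\varepsilon T\}$ customers. Under joint privacy with fixed $B$, the unit that is sold when $b$ units remain can be offered to only about $(\varepsilon T)^{b/(b+1)}$ customers, and one policy attains all of these limits at once. With logistic demand, the two optimal revenues are $B\ln T$ and $(B+1-H_{B+1})\ln T$ to leading order, where $H_k$ is the $k$-th harmonic number. In particular, joint privacy costs a unique item half of its value, while anticipating privacy costs a vanishing fraction. When $B$ is proportional to $T$, pure anticipating privacy allows regret $O(\sqrt T+1/\varepsilon)$, whereas pure joint privacy forces linear regret.

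## 1. Introduction

Prices carry information about other people's purchases. Chen, Simchi-Levi, and Wang (2022) describe an attacker who shops just before and just after a person of interest and compares the two prices. To rule out such attacks, they require *anticipating differential privacy*: the law of the prices after period $t$ must depend only weakly on the record of customer $t$. They take this definition from Shariff and Sheffet (2018), who call it joint differential privacy. The restriction to later prices is justified by the fact that earlier prices cannot depend on a customer who has not yet arrived.

Earlier prices can, however, tell the attacker how to read later ones. The definition of Kearns et al. (2014), for which we reserve the word *joint*, constrains the earlier and later prices together. The distinction has not mattered so far, because existing policies use privately released statistics and so meet both definitions. Those policies also assume unlimited inventory. Airlines and hotels, two main users of dynamic pricing, have limited inventory, and this creates two new channels of leakage.

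*Leakage through a stock-out.* If a room is offered before a customer's visit and never afterwards, the attacker may conclude that she booked it. Adding noise to an estimate does not help, because the seller cannot offer a room that is gone.

*Leakage through continued availability.* If the room is offered again, the attacker learns that she did not book it.

A private seller must therefore withhold some offers and leave some stock unsold. We ask how much revenue this costs, and whether the answer depends on the definition.

### 1.1. Our contributions

Let $\mathcal R(n)$ be the fluid revenue from one unit that can be offered to $n$ customers (Section 3). We call $n$ the *audience* of the unit.

**Optimal revenue under both definitions.** Up to rescaling of the audiences, we obtain the following.

| Requirement | Optimal revenue | Logistic demand, fixed $B$ and $\varepsilon$ |
|---|---|---|
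| None | $B\,\mathcal R(T/B)$ | $B\ln T$ |
| Anticipating (Theorem 1) | $B\,\mathcal R(\min\{T/B,\varepsilon T\})$ | $B\ln T$ |
| Joint (Theorem 2, Corollary 1) | $\sum_{b=1}^B\mathcal R(\min\{T/B,(\varepsilon T)^{b/(b+1)}\})$ | $(B+1-H_{B+1})\ln T$ |

For fixed $B$, the rescaling is by constants, and the bounds are sharp enough to identify the leading coefficients in the last column. For general $B$ and polynomially small $\delta$, the joint bound is tight up to polylogarithmic factors.

**A separation between the definitions.** There are markets in which an anticipating-private seller earns almost the full revenue and every jointly private seller earns a vanishing fraction (Corollary 2). In the classical scaling $B\propto T$, the pure versions of the definitions give $O(\sqrt T+1/\varepsilon)$ and $\Omega(T)$ regret, respectively (Theorem 3). To our knowledge, these are the first separations between the two notions.

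**Technical contributions.**

1. An attacker who controls every other customer still does not see whether his target received an offer. A jointly private seller can exploit this by making offers rarely and quitting at random. Each spare unit then reduces the necessary quitting rate by a polynomial factor.
2. We prove that no policy does better. The proof inserts a purchase into a dense run of offers and counts the places where it could be concealed. An induction on the inventory yields the exponent $b/(b+1)$.

### 1.2. Organization

Section 2 reviews the literature. Sections 3 and 4 give the model and the definitions. Section 5 presents the policies, Section 6 their privacy and the limits on any private policy, and Section 7 the revenue bounds. Sections 8 and 9 discuss implications and open questions. All proofs are in the supplementary material that follows.

## 2. Literature Review

*Private pricing and bandits.* Chen, Simchi-Levi, and Wang (2022) study generalized linear demand with unlimited inventory and suggest inventory problems as future work. Later papers treat nonparametric demand (Chen, Miao, and Wang 2023), local privacy (Zhao, Jiang, and Yu 2024), and item pricing (Huh 2023), again with unlimited supply. In linear contextual bandits, joint privacy is now known to add only a lower-order term to the regret (Chen et al. 2025, Zhou 2026). We show that with scarce inventory it changes the leading term.

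*Private allocation.* The closest work is on jointly private matching and packing (Hsu et al. 2016, Huang and Zhu 2018). Those algorithms need a large supply of every good, and the papers show that small supplies force a loss. Their agents report their values to the mechanism. Our seller posts binding prices and sees only purchases, which turns out to be decisive (Section 8.2). Kannan et al. (2018) use a different relaxation, marginal privacy, to avoid an impossibility in barter exchange. Our non-private model is a discrete-time version of Gallego and van Ryzin (1994).

*Definitions of privacy over time.* Kaplan et al. (2023) formulate joint privacy against adaptive attackers. Bun, Gaboardi, and Wagaman (2026) separate oblivious from adaptive privacy, and Cohen et al. (2026) separate continual privacy from its retroactive strengthening. Neither separation concerns whether the attacker sees the past.

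We use three known tools: amplification by subsampling (Kasiviswanathan et al. 2011), two-sided geometric noise (Ghosh, Roughgarden, and Sundararajan 2012), and the noisy threshold test (Dwork and Roth 2014). Our anticipating-private policy relies on a hidden random state, an idea familiar from Feldman et al. (2018).

## 3. Pricing models and assumptions

There are $T\ge2$ periods and $B\le T$ units. Customer $t$ has a record $o_t=(x_t,v_t)$, consisting of a feature $x_t$ in a finite set and a valuation $v_t\in[0,\infty]$. The seller sees $x_t$ and posts $p_t\in(0,\infty]$. A finite price is an *offer*, and $p_t=\infty$ means that the product is shown as unavailable. The customer buys if she gets an offer and $v_t\ge p_t$. The seller sees whether she buys, but not $v_t$.

We impose the following conditions.

1. A policy never makes an offer after $B$ sales, whatever the records are.
2. Revenue is evaluated on i.i.d. records from a known distribution, which we call the *honest market*. Each feature has probability at least $\mu>0$.
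3. The demand curves $D_x(p)=\Pr[v_t\ge p\mid x_t=x]$ satisfy $\sup_p pD_x(p)<\infty$.

A *price rule* assigns a possibly random price $P\in(0,\infty]$ to each feature. Its sale rate is $\pi=\mathbb E[D_x(P)]$ and its revenue rate is $w=\mathbb E[PD_x(P)]$, where $P=\infty$ contributes zero to both. Define
$$\mathcal R(n)=\sup\{nw:\ \text{price rules with } n\pi\le1\}.$$

**Example 1 (Logistic demand).** If $D_x(p)=1/(1+e^{p-a_x})$, then $\mathcal R(n)=\ln n+O(1)$ as $n\to\infty$. The price $\ln n+a_x$ gives the lower bound. The inequality $(p-\ln n)D_x(p)\le e^{a_x-1}/n$ gives the upper bound.

**Example 2 (Pareto demand).** If $D_x(p)=\min\{1,p^{-a}\}$ with $a>1$, then Jensen's inequality gives $\mathcal R(n)=n^{1/a}$ for $n\ge1$.

## 4. Preliminaries on differential privacy

Two laws $Q,Q'$ are *$(\varepsilon,\delta)$-close* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ and $Q'(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$. The case $\delta=0$ is called *pure*.

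**Definition 1 (Anticipating privacy).** A policy is $(\varepsilon,\delta)$-anticipating private if, for every $t$ and all record sequences that differ only at $t$, the two laws of $(p_{t+1},\dots,p_T)$ are $(\varepsilon,\delta)$-close.

**Definition 2 (Joint privacy).** An attacker targeting $t$ chooses the records of all other customers, using his own coins and the prices that those customers have received so far. His view consists of his coins and $(p_s)_{s\ne t}$. A policy is $(\varepsilon,\delta)$-jointly private if, for every $t$, every attacker, and any two values of $o_t$, the two laws of the view are $(\varepsilon,\delta)$-close.

Joint privacy implies anticipating privacy. The attacker's ability to adapt is not what separates them (Remark EC.1).

Write $\mathrm{Rev}_A$ and $\mathrm{Rev}_J$ for the optimal expected revenues under the two definitions. Unless stated otherwise,
$$1/T\le\varepsilon\le1,\qquad 0\le\delta\le T^{-2}.$$
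We use the notation
$$\bar\varepsilon=e^\varepsilon-1,\qquad n_A=\min\{T/B,\varepsilon T\},\qquad N_b=(\varepsilon T)^{b/(b+1)}.$$

**Fact 1 (Dwork and Roth 2014, Theorem 3.23).** Let $j_1,j_2,\dots$ be queries of sensitivity one. Let $Z_0\sim\mathrm{Lap}(2/\varepsilon')$ and $Z_t\sim\mathrm{Lap}(4/\varepsilon')$ for $t\ge1$ be independent. For any fixed $c$, the first $t$ with $j_t+Z_t\ge c+Z_0$ is $(\varepsilon',0)$-differentially private.

## 5. Algorithmic framework

Each policy takes a price rule as input. To *quote* means to draw a fresh price from the rule for the current feature and post it. A customer who is not quoted sees $\infty$.

### 5.1. A policy for anticipating privacy

The first policy secretly sets aside a random number of units. A counter $G$ records the units that are sold or set aside.

**Algorithm 1** (parameter $q\in(0,1]$).

1. Let $\alpha=q/(q+\bar\varepsilon)$. Draw an integer $U$ with $\Pr[U=u]\propto\alpha^{|u|}$, and set $G=\min\{B,U^+\}$.
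2. In each period, quote with probability $q(1-\alpha)$ if $G=0$, with probability $q$ if $0<G<B$, and never if $G=B$.
3. After each sale, increase $G$ by one.

### 5.2. Policies for joint privacy

The main policy tries to sell one unit in each of $B$ blocks. The other remaining units serve as cover in case the block sells more.

**Algorithm 2** (parameter $\eta\in(0,1)$). Let $\gamma=\eta/(3B)$. For $b=B,B-1,\dots,1$, run a block of $m=\lfloor T/B\rfloor$ periods as follows.

1. Set
$$n_b=\frac{\gamma^4N_b}{8B},\qquad \rho=\gamma^2N_b^{-1/b},\qquad q=\frac{\varepsilon\gamma\rho}{4},\qquad h_j=\min\Big\{1,\frac{\gamma\rho^{-j}}{\max\{1,n_b\}}\Big\}.$$
Use a price rule with $n_b\pi\le1$.
2. Select each period independently with probability $q$. In a selected period, let $j$ be the number of sales so far in the block. With probability $h_j$, stop quoting for the rest of the block, starting now. Otherwise quote.
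3. At the end of a block with $j$ sales, shut down permanently with probability $\min\{1,\gamma^{2-j}\}$.

Since $h_b=1$, block $b$ sells at most $b$ units. It is reached only if every earlier block sold at most one. Hence the policy never oversells.

For large inventories we use a standard noisy threshold.

**Algorithm 3** (parameter $q\in[\varepsilon/2,1]$; requires $\delta>0$). Let $\ell=\ln(4(T+1)/\delta)$ and $a=16q\ell/\varepsilon$. Draw the noise of Fact 1 with $\varepsilon'=\varepsilon/(2q)$. In period $t$, with $j$ sales so far, stop permanently if $j+Z_t\ge B-a+Z_0$ or if $j=B$. Otherwise quote with probability $q$.

## 6. Privacy analysis

### 6.1. Guarantees for the three policies

The privacy claims hold for arbitrary records, and the sales claims concern the honest market. In Propositions 1 and 3, $J$ is binomial with parameters $T$ and $q\pi$.

**Proposition 1.** Algorithm 1 is $(\varepsilon,0)$-anticipating private. Its expected sales equal
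$$\mathbb E\big[\min\{B,(U+J)^+\}-\min\{B,U^+\}\big]\ \ge\ \mathbb E\min\{B,J\}-2q/\varepsilon,$$
where $U$ and $J$ are independent.

**Proposition 2.** Algorithm 2 is $(\varepsilon,0)$-jointly private.

**Proposition 3.** Algorithm 3 is $(\varepsilon,\delta)$-jointly private. Its expected sales are at least $(1-\delta/4)\,\mathbb E\min\{B-2a,J\}$.

### 6.2. Limits on every private policy

All expectations in the next three lemmas refer to the honest market.

**Lemma 1.** An $(\varepsilon,\delta)$-anticipating private policy makes at most $9B\varepsilon T$ offers in expectation.

The next lemma is the central technical result.

**Lemma 2.** Let $\varepsilon>0$ be arbitrary, $\delta\le T^{-2}$, $1\le b\le B$, and $L\ge\max\{1,1/\bar\varepsilon\}$. The expected number of offers that an $(\varepsilon,\delta)$-jointly private policy makes while exactly $b$ units remain is at most
$$2(7b\bar\varepsilon L)^b+\frac{bT}{L}+3b .$$

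The second term bounds the offers that follow a pause longer than $L$. The first bounds the offers made in quick succession. Balancing the two gives the exponent $b/(b+1)$.

**Lemma 3.** Fix $\beta\in(0,1)$ and let $B=\beta T$. Let $W$ be the number of unsold units plus the number of customers who get no offer. There is $c_\beta>0$ such that, for all $T$ large enough in terms of $\beta$, every $(\varepsilon,\delta)$-jointly private policy has
$$\mathbb E W\ge c_\beta\min\{T,\ \varepsilon^{-1}\ln(1/\delta)\}.$$

## 7. Revenue analysis

### 7.1. Anticipating privacy

**Theorem 1.** For every $\eta\in(0,1)$,
$$(1-\eta)\,B\,\mathcal R\big(2^{-10}\eta^2n_A\big)\ \le\ \mathrm{Rev}_A\ \le\ B\,\mathcal R(9n_A/\mu).$$
Algorithm 1 gives the lower bound with $\delta=0$.

Since $\mathcal R(cn)\le c\mathcal R(n)$ for $c\ge1$, the two sides are within a factor $O(1/\mu)$ when $\eta=1/2$.

### 7.2. Joint privacy

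**Theorem 2.** For every $\eta\in(0,1)$,
$$(1-\eta)\sum_{b=1}^B\mathcal R\Big(\frac{\eta^4N_b}{648B^5}\Big)\ \le\ \mathrm{Rev}_J\ \le\ \sum_{b=1}^B\mathcal R\Big(\frac{126B^2N_b}{\mu}\Big).$$
Algorithm 2 gives the lower bound with $\delta=0$.

The powers of $B$ matter only for large inventories, where Algorithm 3 takes over.

**Corollary 1.** Fix $\mu$ and $s\ge2$, and let $\delta=T^{-s}$. For every $B\le T$, $\mathrm{Rev}_J$ is within a factor $\mathrm{polylog}(T)$ of $\sum_{b=1}^B\mathcal R(\min\{T/B,N_b\})$.

**Corollary 2.** Fix $B$ and $\varepsilon$, and let $T\to\infty$.

(a) For logistic demand,
$$\mathrm{Rev}_A=B\ln T+O(\ln\ln T),\qquad \mathrm{Rev}_J=(B+1-H_{B+1})\ln T+O(\ln\ln T).$$

(b) For Pareto demand, $\mathrm{Rev}_A=\Theta(T^{1/a})$ and $\mathrm{Rev}_J=\Theta(T^{B/(a(B+1))})$.

(c) If $v_t\in\{0,1\}$ and $D_x(1)=T^{-1+1/(2B+2)}$, then $\mathrm{Rev}_A\to B$ and $\mathrm{Rev}_J\to0$.

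In case (a), the limiting share of the non-private revenue under joint privacy is $1/2$ for one unit, $7/12$ for two, and about $0.80$ for ten.

### 7.3. Inventory proportional to the horizon

Let $B=\beta T$ for a fixed $\beta\in(0,1)$, and define the regret of a policy as $B\mathcal R(T/B)$ minus its expected revenue. The following condition says that inventory has a positive shadow price.

**Assumption 1.** There are $\lambda>0$ and prices $p^*(x)$ such that $p^*(x)$ maximizes $(p-\lambda)D_x(p)$, every maximum $\lambda_x$ is positive, and $\mathbb E[D_x(p^*(x))]=\beta$.

**Theorem 3.** Under Assumption 1, with constants depending only on the demand model and $\beta$:

(a) Some $(\varepsilon,0)$-anticipating private policy has regret $O(\sqrt T+1/\varepsilon)$.

(b) For large $T$, every $(\varepsilon,\delta)$-jointly private policy has regret $\Omega(\min\{T,\varepsilon^{-1}\ln(1/\delta)\})$. In particular, the regret is $\Omega(T)$ when $\delta=0$.

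(c) For $\delta>0$, some $(\varepsilon,\delta)$-jointly private policy has regret $O(\sqrt T+\varepsilon^{-1}\ln(1/\delta))$.

## 8. Discussion and insights

### 8.1. What anticipating privacy does not protect

Run Algorithm 1 with $q=1$ and $B\ge2$, and suppose the attacker knows that at least one unit has been sold. He asks for prices in periods $t-1$ and $t+1$ and declines both. If he gets an offer the first time and none the second, then customer $t$ bought with certainty. So the attack that motivated Definition 1 succeeds against a policy that satisfies it, for any $\varepsilon$.

Some such exposure is unavoidable for a policy with near-optimal revenue.

**Corollary 3.** Fix $B$ and $c\in(0,1)$, and consider logistic demand. A family of policies that earns $(B-o(1))\ln T$ is not $((1-c)\ln T,\,T^{-2})$-jointly private for large $T$.

This does not affect the algorithm of Chen, Simchi-Levi, and Wang (2022), whose design supports the joint guarantee too. It shows that Definition 1 protects only against attackers who begin watching after the visit.

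### 8.2. The cost comes from binding offers

Suppose instead that a customer who accepts a price submits a request, which the seller may refuse. The attacker now also sees which of his own requests are granted.

**Proposition 4.** In this model, for every $\eta\in(0,1/2)$, some $(\varepsilon,0)$-jointly private policy earns at least $(1-2\eta)B\,\mathcal R(\eta^2\varepsilon T/(4B))$.

For fixed $B$, the audience is again linear in $T$. A platform selling unique items can therefore keep the stronger guarantee, and most of its revenue under logistic demand, by replacing instant booking with booking requests. The attacker then cannot test availability without taking the item.

## 9. Conclusions and future directions

With limited inventory, anticipating and joint privacy are different constraints, and each has an explicit revenue cost. Several questions remain.

- Our policies use a known demand distribution. The impossibility results also apply to a seller who must learn it, but we give no matching learning policy.
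- We have not optimized the powers of $B$ in Theorem 2 or the $\sqrt T$ terms in Theorem 3.
- We do not know whether the two definitions give polynomially different regret in a natural model with unlimited inventory.

---

## Supplementary material

### EC.1. Elementary facts

**Lemma EC.1.**

(a) $\mathcal R$ is nondecreasing, and $\mathcal R(cn)\le c\mathcal R(n)$ for $c\ge1$.

(b) Consider the offers made in a set of periods, where membership of each period is determined by the earlier history. If their expected number is at most $n$ and they yield at most $k$ expected sales, then they yield expected revenue at most $k\,\mathcal R(\min\{T,n/\mu\}/k)$.

(c) If $J$ is binomial with mean $zB$, then $\mathbb E\min\{B,J\}\ge Bz/(1+z)$.

(d) Suppose $1-q+q\,dQ_1/dQ_0\in[e^{-\varepsilon},e^\varepsilon]$ everywhere. Then any two mixtures $(1-q')Q_0+q'Q_1$ with $q'\in[0,q]$ are $(\varepsilon,0)$-close.

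*Proof.* (a) Mixing a rule with the price $\infty$ gives monotonicity. A rule that is feasible for $cn$ is feasible for $n$, which gives the inequality.

(b) Let $\nu_x(A)$ be the expected number of these offers that go to feature $x$ with a price in $A$. Put $n'=\min\{T,n/\mu\}$. The total mass of $\nu_x$ is at most $n'\Pr[x]$. Take the rule that draws from $\nu_x/(n'\Pr[x])$ and puts the remaining mass on $\infty$. It has $n'\pi\le k$, and the revenue in question is $n'w$.

(c) Give each success one of $B$ colors uniformly at random. Each color appears with probability at least $1-e^{-z}\ge z/(1+z)$, and the number of colors that appear is at most $\min\{B,J\}$.

(d) At each outcome, the density of a mixture with respect to $Q_0$ lies between $1$ and $1-q+q\,dQ_1/dQ_0$. ∎

In all our algorithms, the decision to quote is independent of the current record. Hence the expected revenue from a rule equals $w/\pi$ times its expected sales. Rules with $\pi=0$ earn nothing and are ignored.

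### EC.2. Proofs of Propositions 1–3

*Proof of Proposition 1.* For each period, draw in advance a coin with success probability $q$ and a price from the rule. Call the period *live* if the coin succeeds and the customer would buy at that price. Given the records, periods are live independently. Each has a probability in $[0,q]$ that depends only on its own record.

Only a live period changes $G$. It moves $G$ from $0$ to $1$ with probability $1-\alpha$, and it moves $G$ up by one surely when $0<G<B$. For $j\ge0$,
$$\Pr[U=-j\mid U\le-j]=1-\alpha .$$
By induction, after $j$ live periods $G$ has the law $\nu_j$ of $\min\{B,(U+j)^+\}$. Shifting $U$ by one shows that $\alpha\nu_j\le\nu_{j+1}\le\nu_j/\alpha$.

The law of $G$ after period $t$ is therefore $(1-q')Q_0+q'Q_1$. Here $q'\in[0,q]$ is the only quantity that depends on $o_t$, and $dQ_1/dQ_0\in[\alpha,1/\alpha]$. By the choice of $\alpha$,
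$$q(1/\alpha-1)=\bar\varepsilon,\qquad q(1-\alpha)=\frac{q\bar\varepsilon}{q+\bar\varepsilon}\le1-e^{-\varepsilon}.$$
So Lemma EC.1(d) applies. Later prices depend only on this value of $G$, later records, and fresh coins, which proves privacy.

Sales equal the total increase of $G$, which gives the stated formula. The expression inside the expectation is nonnegative and is at least $\min\{B,J\}-|U|$. Finally,
$$\mathbb E|U|=\frac{2\alpha}{1-\alpha^2}\le\frac{2\alpha}{1-\alpha}=\frac{2q}{\bar\varepsilon}\le\frac{2q}{\varepsilon}.\qquad∎$$

*Proof of Proposition 2.* Condition on the attacker's coins and on everything before period $t$. If $t$ lies in no block, or its block has already stopped or is never reached, then $o_t$ has no effect. Otherwise let $j$ be the number of sales so far in the block.

Define the *outcome* to be the list of later quotes in the block, with their dates and prices, together with the shutdown decision. The rest of the view is generated from the outcome without using $o_t$, so it suffices to compare laws of outcomes.

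An outcome determines the attacker's records in the block. It therefore determines the number $s_i$ of listed customers who buy before the $i$-th listed quote, and the total number $s$ who buy. Suppose the block is still active with $k$ sales after period $t$. Up to a factor that does not depend on $k$, the likelihood of the outcome is
$$\mathcal L_k=\prod_i(1-h_{k+s_i})\cdot\big(u+(1-u)h_{k+s}\big)\cdot f_{k+s}.$$
Here $u$ is the probability that no period of the block is selected after the last listed quote, or after $t$ if the list is empty. The factor $f_{k+s}$ is the probability of the observed shutdown decision given $k+s$ sales.

We have $h_k\le h_{k+1}\le h_k/\rho$ and $f_{k+1}\le f_k/\gamma$. Hence $\mathcal L_{j+1}\le\mathcal L_j/(\gamma\rho)$.

If period $t$ is not selected, the likelihood is $\mathcal L_j$. If it is selected, there are two cases.

- The block stops at $t$. This contributes $h_jf_j\le\mathcal L_j$ to an outcome with an empty list, and nothing to other outcomes.
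- Customer $t$ is quoted. This contributes at most $\max\{\mathcal L_j,\mathcal L_{j+1}\}\le\mathcal L_j/(\gamma\rho)$.

So for every $o_t$, the likelihood lies between $(1-q)\mathcal L_j$ and
$$(1-q)\mathcal L_j+\frac{2q}{\gamma\rho}\mathcal L_j=(1-q+\varepsilon/2)\mathcal L_j .$$
Since $q\le1/2$, the ratio of these bounds is at most $1+\varepsilon\le e^\varepsilon$. ∎

*Proof of Proposition 3.* With probability at least $1-\delta/4$, all $T+1$ noise variables have absolute value at most $a/2$. On this event, the noisy test fires whenever $j=B$, and it never fires while $j<B-2a$. The event is independent of the records and the quoting coins, which gives the sales bound.

For privacy, first drop the clause "or if $j=B$". Fix the attacker's coins and the quoting randomness of all other periods. Until the stop, these determine his records and purchases, and his view is a function of the stopping time.

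A purchase by customer $t$ raises the later queries by one. By Fact 1, the laws $Q_0$ and $Q_1$ of the stopping time without and with this purchase are $(\varepsilon',0)$-close. The actual law is a mixture with weight at most $q$ on $Q_1$. Since $\varepsilon'\le1$,
$$q(e^{\varepsilon'}-1)\le\varepsilon,\qquad q(1-e^{-\varepsilon'})\le\varepsilon/2\le1-e^{-\varepsilon}.$$
Lemma EC.1(d) gives pure privacy. Restoring the clause changes each law by at most $\delta/4$ in total variation, and $(1+e)\delta/4\le\delta$. ∎

### EC.3. Proof of Lemma 1

Starting from the honest market, replace each valuation by $\infty$ independently with probability $\theta$. Let $g(\theta)$ be the expected number of offers. An offer is made before the valuation is known, and every offer to a modified customer is a sale. Hence $\theta g(\theta)\le B$.

The function $g$ is a polynomial. Its derivative is the sum over $t$ of the effect of modifying customer $t$, and that modification affects only the offers after $t$.

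Let $e_1$ and $e_0$ be the expected numbers of offers after $t$ with and without the modification. Anticipating privacy gives $e_0-e_1\le\bar\varepsilon e_1+\delta T$. If $e_0>e_1$, then $e_1\le g(\theta)$. Therefore
$$g'(\theta)\ge-\bar\varepsilon Tg(\theta)-\delta T^2 .$$
Integrating up to $\theta=1/(\bar\varepsilon T)\le1$ gives
$$g(0)\le e\,(g(\theta)+1)\le e\,(B\bar\varepsilon T+1)\le9B\varepsilon T.\qquad∎$$

### EC.4. Proof of Lemma 2

**Dense offers.** Call an offer *$j$-dense* if it ends a run of $j+1$ consecutive offers whose successive dates differ by at most $L$. Every offer is $0$-dense. We use three properties, for $j\ge1$.

- A $j$-dense offer is $(j-1)$-dense.
- The offer just before a $j$-dense offer is $(j-1)$-dense.
- Inserting an additional offer does not destroy the density of any existing offer.

An offer that is not $b$-dense is one of the first $b$ offers, or one of the $b$ offers following a gap longer than $L$. There are at most $b+bT/L$ such offers. It remains to bound the $b$-dense ones.

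**Probes.** A *probe* controls all customers. It draws features from the honest distribution and chooses valuations adaptively. It has a stopping time $\tau\in\{0,\dots,T\}\cup\{\infty\}$, after which all its valuations are $0$. It is a *$j$-probe* if at most $j$ units remain after period $\tau$ whenever $\tau<\infty$.

Let $X_j$ be the number of $j$-dense offers after $\tau$, with $X_j=0$ if $\tau=\infty$. Set $\Lambda=\lceil6b\bar\varepsilon L\rceil\le7b\bar\varepsilon L$.

**Claim.** For $0\le j\le b$, every $j$-probe satisfies
$$\Pr[X_j\ge\Lambda^j]\ \le\ j\Big(\frac{\Pr[\tau<\infty]}{2b}+T\delta\Big).\tag{1}$$

We prove this by induction on $j$. For $j=0$, no offers are possible after $\tau$. Now let $j\ge1$ and fix a $j$-probe $\mathcal A$. Write
$$\kappa=\Pr[\tau<\infty],\qquad M=\Lambda^{j-1},\qquad \xi=\Pr[X_j\ge\Lambda^j]-(j-1)\Big(\frac{\kappa}{2b}+T\delta\Big).$$
We must show that $\xi\le\kappa/(2b)+T\delta$.

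*Step 1: insert a purchase.* For $1\le i\le\Lambda^j$, let $\mathcal A_i$ follow $\mathcal A$, except that it buys at the $i$-th $j$-dense offer after $\tau$. This can be implemented because the earlier offers determine whether an offer in the current period would be that one.

Let $\tau_i$ be the date of this purchase, and use it as the stopping time of $\mathcal A_i$. Then $\mathcal A_i$ is a $(j-1)$-probe, and
$$\Pr_{\mathcal A}[X_j\ge\Lambda^j]\le\Pr_{\mathcal A_i}[\tau_i<\infty]\le\kappa .$$
By the induction hypothesis,
$$\Pr_{\mathcal A_i}\big[\tau_i<\infty\text{ and fewer than }M\text{ offers after }\tau_i\text{ are }(j-1)\text{-dense}\big]\ \ge\ \xi.\tag{2}$$

*Step 2: apply privacy.* For each $t$, consider the attacker who follows $\mathcal A$ before $t$, and who uses honest features with valuation $0$ after $t$. Give the target an honest feature. Let $Q^t_0$ and $Q^t_\infty$ be the laws of the run when $v_t=0$ and $v_t=\infty$.

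Let $E_t$ be the event that all of the following hold:

- $\tau<t$;
- an offer at $t$ would be $j$-dense;
- fewer than $M$ offers after $t$ are $(j-1)$-dense, when density is computed as if there were an offer at $t$.

This event is determined by the attacker's view. Let $O$ be the set of dates of offers. On $\{\tau<t\}$, the law $Q_0^t$ agrees with the law under $\mathcal A$. On $\{t\notin O\}$, the laws $Q_0^t$ and $Q_\infty^t$ agree, because the seller learns nothing about $v_t$.

Subtracting this common part from $Q^t_\infty(E_t)\le e^\varepsilon Q^t_0(E_t)+\delta$ gives
$$Q^t_\infty(E_t,\,t\in O)\ \le\ e^\varepsilon\Pr_{\mathcal A}[E_t,\,t\in O]+\bar\varepsilon\Pr_{\mathcal A}[E_t,\,t\notin O]+\delta.\tag{3}$$

A run of $\mathcal A_i$ with $\tau_i=t$ is a run under $Q^t_\infty$ in which $t$ is the $i$-th $j$-dense offer after $\tau$. These events are disjoint for different $i$. By (2), the left sides of (3) therefore sum over $t$ to at least $\Lambda^j\xi$.

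*Step 3: count the places where the purchase could be concealed.* Fix a run of $\mathcal A$. No $E_t$ holds unless $\tau<\infty$.

If $E_t$ holds and $t\in O$, then $t$ is one of the last $M$ offers that are $(j-1)$-dense. There are at most $M$ such dates.

If $E_t$ holds and $t\notin O$, let $s$ be the last offer before $t$. Then $t-s\le L$, and $s$ is $(j-1)$-dense. Since inserting an offer preserves density, fewer than $M$ actual offers after $s$ are $(j-1)$-dense. So there are at most $M$ choices of $s$, and at most $ML$ choices of $t$.

Our assumption on $L$ gives $e^\varepsilon+\bar\varepsilon L\le3\bar\varepsilon L$. Summing (3) over $t$ yields
$$\Lambda^j\xi\le3\bar\varepsilon LM\kappa+T\delta .$$
Dividing by $\Lambda^j=\Lambda M$ proves (1).

**From tails to expectations.** Take a $b$-probe. For $k\ge1$, moving its stopping time to the $k\Lambda^b$-th $b$-dense offer after $\tau$ gives another $b$-probe. So (1) implies
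$$\Pr[X_b\ge(k+1)\Lambda^b]\le\tfrac12\Pr[X_b\ge k\Lambda^b]+bT\delta .$$
The same inequality for $k=0$ follows directly from (1). Hence $\Pr[X_b\ge k\Lambda^b]\le2^{-k}+2bT\delta$. Since $X_b\le T$,
$$\mathbb EX_b\le2\Lambda^b+2bT^2\delta\le2\Lambda^b+2b .$$

Finally, consider the probe that simulates the honest market until $b$ units remain and then stops. In the honest market, the seller sees only refusals from that time until the next sale. So, with the same coins and features, every offer she makes there while exactly $b$ units remain is also made against the probe. Adding the offers that are not $b$-dense proves the lemma. ∎

**Remark EC.1.** Given their coins, the attackers used above are described by at most $B+1$ dates: the end of the honest phase and the inserted purchases. Split $E_t$ according to these dates. On each part, the attacker acts as a fixed record sequence. Thus Lemma 2 also holds if Definition 2 is required only for fixed sequences, provided $\delta\le T^{-2}(T+1)^{-B-1}$. This includes $\delta=0$. Lemmas 1 and 3 use only fixed sequences.

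### EC.5. Proof of Lemma 3

Put $a=(1-\beta)/4$, and define $\theta_0$ by $4e^2\theta_0^a=1/8$. Let
$$k=\min\Big\{\theta_0T,\ \frac{1}{2\varepsilon}\ln\frac1{8T\delta}\Big\},\qquad\theta=k/T .$$
For large $T$ we have $k\ge8/a^2$ and $\ln(1/(8T\delta))\ge\frac14\ln(1/\delta)$. It therefore suffices to rule out $\mathbb EW\le ak/4$. Suppose this inequality holds.

Let $S$ contain each customer independently with probability $\theta$. Let $E$ be the event that all of the following hold:

- $\big||S|-k\big|\le ak$;
- at most $ak$ customers outside $S$ get no offer;
- customers outside $S$ buy at least $B-(\beta+2a)k$ units.

In the honest market, Markov's inequality gives $W\le ak$ with probability at least $3/4$. The set $S$ is independent of the run. By Chebyshev's inequality, with probability at least $3/4$, the first condition holds and members of $S$ buy at most $(\beta+a)k$ units. Hence $\Pr[E]\ge1/2$.

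Now give every member of $S$ valuation $\infty$, and write $\Pr'$ for the resulting law. Given $S$, the event $E$ depends only on records and prices outside $S$, and it requires $|S|\le2k$. Changing the members of $S$ one at a time gives
$$\Pr[E]\le e^{2\varepsilon k}\big({\Pr}'[E]+T\delta\big).$$

Under $\Pr'$, every offer to a member of $S$ is a sale. So on $E$, at most $(\beta+2a)k$ members get an offer, and at least $ak$ do not. Also, at most $2k$ customers in total get no offer.

The seller learns nothing about the valuation of a customer who gets no offer. Given all prices and purchases, such customers therefore belong to $S$ independently with probability $\theta$. A union bound over their subsets gives $\Pr'[E]\le4^k\theta^{ak}$. Consequently
$$\tfrac12\le(4e^2\theta^a)^k+e^{2\varepsilon k}T\delta\le\tfrac18+\tfrac18,$$
a contradiction. ∎

### EC.6. Proofs of the revenue bounds

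*Proof of Theorem 1.* The upper bound follows from Lemma 1 and Lemma EC.1(b) with $k=B$.

For the lower bound, let $n=2^{-10}\eta^2n_A$ and take any rule with $n\pi\le1$. Run Algorithm 1 with $q=\min\{1,\eta\varepsilon B/8\}$. Then
$$z:=qT\pi/B\ge128n\pi/\eta,\qquad \mathbb E|U|\le\eta B/4 .$$

If $n\pi\ge1/16$, then $z\ge8/\eta$. By Proposition 1 and Lemma EC.1(c), expected sales are at least $B(1-\eta/8)-\eta B/4\ge(1-\eta)B$.

If $n\pi<1/16$, note that $\Pr[0\le U\le B/2]\ge1/4$, by symmetry and Markov's inequality. On this event, the expression in Proposition 1 is at least $\frac12\min\{B,J\}$. So expected sales are at least
$$\frac B8\cdot\frac{128n\pi}{1+128n\pi}\ge Bn\pi .$$

In both cases, the revenue is at least $(1-\eta)Bnw$. Take the supremum over rules. ∎

*Proof of Theorem 2.* For the upper bound, fix $b$ and put $L=(\varepsilon T)^{1/(b+1)}/(14b\varepsilon)$.

- If $L\ge1/\varepsilon$, use Lemma 2 and $\bar\varepsilon\le2\varepsilon$. The expected number of offers made while $b$ units remain is at most $2N_b+14b^2N_b+3b\le19b^2N_b$.
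- If $L<1/\varepsilon$, then $\varepsilon T<14bN_b$, and Lemma 1 bounds the same quantity by $126B^2N_b$.

These offers yield at most one sale. Apply Lemma EC.1(b) with $k=1$ and sum over $b$.

For the lower bound, consider block $b$ of Algorithm 2, given that it is reached. Since $m\ge T/(2B)$, we have $qm\ge n_b/\gamma$. Also $h_0\le\min\{\gamma,\gamma/n_b\}$ and $\pi\le\min\{1/n_b,h_0/\gamma\}$.

Before the first sale, each selected period brings either a stop or a sale with probability $\sigma=h_0+(1-h_0)\pi$. So the block makes a sale with probability
$$\frac{(1-h_0)\pi}{\sigma}\big(1-(1-q\sigma)^m\big)\ \ge\ \frac{(1-h_0)\pi}{\sigma+1/(qm)}\ \ge\ \frac{1-\gamma}{1+2\gamma}\,n_b\pi\ \ge\ (1-3\gamma)n_b\pi .$$
Its expected revenue is thus at least $(1-3\gamma)n_bw$.

A second sale is impossible if $h_1=1$. Otherwise it has probability at most
$$\pi/h_1=\pi\rho/h_0\le\rho/\gamma\le\gamma .$$
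With at most one sale, the shutdown probability is at most $\gamma$. So each block causes a shutdown with probability at most $2\gamma$, and each block is reached with probability at least $1-2\gamma(B-1)$.

Taking the supremum over the rules gives revenue at least
$$\big(1-(2B+1)\gamma\big)\sum_b\mathcal R(n_b)\ \ge\ (1-\eta)\sum_b\mathcal R(n_b),$$
where $n_b=\eta^4N_b/(648B^5)$. ∎

*Proof of Corollary 1.* Here $\ell=O(\ln T)$. If $B\le32\ell$, use Theorem 2, Lemma EC.1(a), and $N_b/B\le\min\{T/B,N_b\}\le N_b$.

If $B>32\ell$, then $N_b\ge\varepsilon T/e$ for $b\ge B/2$. The sum in the corollary is therefore within a constant factor of $B\mathcal R(n_A)$. The upper bound follows from Theorem 1 and $\mathrm{Rev}_J\le\mathrm{Rev}_A$.

For the lower bound, run Algorithm 3 with $q=\min\{1,\varepsilon B/(64\ell)\}$ and any rule with $n_A\pi\le1$. Then $2a\le B/2$ and $qT\ge Bn_A/(64\ell)$. Proposition 3 and Lemma EC.1(c) give expected sales $\Omega(Bn_A\pi/\ell)$. Hence $\mathrm{Rev}_J=\Omega(B\mathcal R(n_A)/\ell)$. ∎

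*Proof of Corollary 2.* Apply Theorems 1 and 2.

For (a), take $\eta=1/\ln T$ and use Example 1, together with $\sum_{b=1}^Bb/(b+1)=B+1-H_{B+1}$.

For (b), take $\eta=1/2$ and use Example 2.

For (c), $\mathcal R(n)=\min\{1,nD_x(1)\}$. We have $n_AD_x(1)\to\infty$ and $N_BD_x(1)\to0$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 3.* Every rule satisfies $w\le\lambda\pi+\mathbb E\lambda_x$, with equality for $p^*$. Hence $B\mathcal R(T/B)=\lambda B+T\,\mathbb E\lambda_x$, and this equals $B$ times the average price per sale under $p^*$.

For (a) and (c), use the rule $p^*$ with $q=1$. Then $\mathbb EJ=B$ and $\mathbb E\min\{B,J\}\ge B-\sqrt B$. Apply Propositions 1 and 3, noting that $\ell=O(\ln(1/\delta))$.

For (b), an offer to feature $x$ earns in expectation at most $\lambda_x$ plus $\lambda$ times its sale probability. So the regret is at least $\min\{\lambda,\min_x\lambda_x\}\,\mathbb EW$. Apply Lemma 3. ∎

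*Proof of Corollary 3.* Suppose the policy is jointly private with $e^\varepsilon=T^{1-c}$ and $\delta=T^{-2}$. Apply Lemma 2 with $b=1$ and $L=\sqrt{T/\bar\varepsilon}$. The last unit gets $O(T^{1-c/2})$ offers in expectation.

By Lemma EC.1(b) and Example 1, that unit earns at most $(1-c/2)\ln T+O(1)$. Each other unit earns at most $\ln T+O(1)$. This contradicts the assumed revenue for large $T$. ∎

*Proof of Proposition 4.* Assign one unit to each of $B$ blocks of $m=\lfloor T/B\rfloor$ periods. Secretly discard each unit with probability $\eta$. Quote to every customer. While a block's unit is available, grant each request in that block with probability $q=\eta\varepsilon/2$.

The law of the attacker's view is a mixture. It has weight at most $q$ on the law $Q_1$ in which the target takes the unit if it is available, and the remaining weight on the law $Q_0$ in which she does not. Consider the grants to other customers in her block.

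- If there is one before $t$, then $dQ_1/dQ_0=1$.
- If there is one after $t$, then $dQ_1/dQ_0=0$.
- If there is none, then $dQ_1/dQ_0\le1/\eta$, because discarding the unit produces this outcome.

Lemma EC.1(d) gives privacy.

For the revenue, let $n=\eta^2\varepsilon T/(4B)\le\eta qm$ and take a rule with $n\pi\le1$. Each block sells with probability at least
$$(1-\eta)\frac{qm\pi}{1+qm\pi}\ \ge\ \frac{1-\eta}{1+\eta}\,n\pi\ \ge\ (1-2\eta)n\pi .$$
Multiply by $Bw/\pi$ and take the supremum over rules. ∎
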